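\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{The Multiple Wasserstein Gradient Direction Cannot Be Accelerated:\\ Near-Tight Lower Bounds for Multi-objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple Wasserstein Gradient Descent (MWGraD) optimizes several functionals at once by following the minimum-norm convex combination of their gradients. \citet{amwgrad} added momentum to this direction and left the discrete-time rate open. We prove that no deterministic method based on this direction attains an accelerated rate uniformly in the number of objectives. For smooth, strongly geodesically convex objectives with condition number $\kappa$, halving the Pareto merit function takes $\kappa^{1-o(1)}$ evaluations of the direction. For smooth geodesically convex objectives, the best rate after $n$ evaluations is $n^{-1-o(1)}$. Plain MWGraD is therefore optimal up to subpolynomial factors, although access to individual gradients permits Nesterov's rates. The lower bounds allow arbitrary memory, unbounded steps and parallel queries. They also hold for the classical multi-objective steepest descent direction in Euclidean space.
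\end{abstract}

\section{Introduction}
We consider the problem of minimizing $K$ functionals simultaneously over the space $\mathcal{P}_2(\R^d)$ of probability distributions with finite second moment:
\begin{equation}\label{eq:modo}
\min_{\rho\in\mathcal{P}_2(\R^d)}\mathbf{F}(\rho)=\big(F_1(\rho),\dots,F_K(\rho)\big).
\end{equation}
\citet{mwgrad} call (\ref{eq:modo}) \emph{Multi-Objective Distributional Optimization} (MODO). Their algorithm, MWGraD, moves particles along the shortest vector in the convex hull of the $K$ Wasserstein gradients. This is the analogue of the steepest common descent direction of \citet{fliege2000} and \citet{desideri}. The direction decreases every objective, and it turns $K$ gradients into one vector that can be passed to any optimizer.

For a single objective, momentum improves the rate of gradient descent from $1/n$ to $1/n^2$, and the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ \citep{nesterov}. \citet{attouch} added inertia to the common descent direction as a first step towards fast multi-objective methods, and proved convergence under large damping. \citet{amwgrad} combined the MWGraD direction with Nesterov's damping to obtain A-MWGraD. They studied it in continuous time and listed its discrete-time rate as an open problem. Accelerated rates are known for other schemes, both in Euclidean space \citep{tanabe2023b,sonntag} and over distributions \citep{mwapg}. These schemes use the individual gradients, and their weights depend on the momentum.

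This leaves a basic question: \emph{Is there any way to accelerate the MWGraD direction itself?} We show that there is none, up to subpolynomial factors. Our contributions are the following.
\begin{enumerate}
\item We consider all deterministic methods that access the objectives through the MWGraD direction. Theorem~\ref{thm:main} shows that \textbf{for $\kappa^{1-o(1)}$ rounds of queries, no such method can guarantee to reduce the norm of the direction even by 20\%}. For $n$ sequential queries, the hard instances have $2n+1$ objectives in dimension $4n+2$.
\item We determine the optimal exponents in Corollary~\ref{cor:rates}: \textbf{the complexity is $\kappa^{1-o(1)}$ in the strongly convex case, and the rate is $n^{-1-o(1)}$ in the convex case}. Plain MWGraD attains both exponents. In particular, no choice of step sizes, momentum parameters or direction-based restarts gives A-MWGraD a $K$-independent accelerated rate.
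\item We give a \textbf{recursive construction of minimum-norm fields that reveal information slowly}. It is Euclidean, so it proves the same bounds for classical multi-objective steepest descent.
\end{enumerate}

The closest multi-objective lower bounds we know are those of \citet{sampaio}. They embed single-objective instances, and give $\sqrt\kappa$ in the strongly convex case. Acceleration is also known to fail under the restricted secant inequality \citep{guille}, under the Polyak--\L{}ojasiewicz condition \citep{yue}, and under relative gradient errors \citep{vasin}. Those results give up convexity or exact gradients. In our setting every answer must be the exact gradient of a smooth strongly convex function, and that function must also decrease along every other answer. Meeting this requirement is the main difficulty. The surrounding framework of zero-chains and resisting oracles is due to \citet{nemirovski} and \citet{carmon}.

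\section{Preliminaries}
We first fix the class of objectives and recall what MWGraD achieves on it. We then define the methods to which the lower bound applies.

\subsection{Smooth Convex Functionals on $\mathcal{P}_2(\R^d)$}
A function on a Euclidean space is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $[K]=\{1,\dots,K\}$.

\begin{definition}[Objective class]
Let $0\le\beta\le L$. A functional $F$ belongs to $\mathcal{F}_{\beta,L}$ if for every $\rho$ there is a vector field $\nabla\delta F(\rho)\in L^2(\rho)$ such that, for every $q$ and every coupling $(X,Y)$ of $\rho$ and $q$,
\begin{equation}\label{eq:class}
\frac\beta2\E|Y-X|^2\le F(q)-F(\rho)-\E\ip{\nabla\delta F(\rho)(X)}{Y-X}\le\frac L2\E|Y-X|^2 .
\end{equation}
For $\beta>0$ we put $\kappa=L/\beta$.
\end{definition}
Taking an optimal coupling shows that these functionals are $\beta$-strongly geodesically convex. Lower bounds for $\mathcal{F}_{\beta,L}$ therefore apply to that larger class.

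\subsection{Multiple Wasserstein Gradient Descent for MODO}
The \emph{MWGraD direction} $\mathbf{v}[\rho]$ is the element of least $L^2(\rho)$-norm in $\operatorname{conv}\{\nabla\delta F_k(\rho):k\in[K]\}$. We denote its norm by $G(\rho)$. In any Hilbert space, a point $s\in\operatorname{conv}\{g_1,\dots,g_K\}$ has least norm if and only if
\begin{equation}\label{eq:minnorm}
\ip{g_k}{s}\ge|s|^2\qquad\text{for all }k\in[K].
\end{equation}
As in \citet{tanabe2023a} and \citet{amwgrad}, progress is measured by the merit function
\[
\M(\rho)=\sup_q\min_{k\in[K]}\{F_k(\rho)-F_k(q)\},
\]
which vanishes exactly at weakly Pareto optimal distributions. Given an initial distribution $\rho_0$, let
\[
R=\sup\{\mathcal{W}_2^2(q,\rho_0):F_k(q)\le F_k(\rho_0)\text{ for all }k\in[K]\}.
\]
This is at least the constant $R$ of \citet{amwgrad}, so our lower bounds also hold with their constant.

The next proposition is the Wasserstein form of standard Euclidean estimates \citep{fliege2019,tanabe2023a}. Appendix~\ref{app:upper} contains the short proof.

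\begin{proposition}\label{prop:upper}
Let $F_1,\dots,F_K\in\mathcal{F}_{\beta,L}$, and let $\rho_{i+1}=(\mathrm{Id}-\mathbf{v}[\rho_i]/L)_\#\rho_i$ be the MWGraD iterates. Then $\M(\rho_n)\le LR/(2n)$. If $\beta>0$, then also $\M(\rho_n)\le(1-1/\kappa)^n\M(\rho_0)$ and, for every $\rho$,
\begin{equation}\label{eq:basic}
\frac{G(\rho)^2}{2L}\le\M(\rho)\le\frac{G(\rho)^2}{2\beta},\qquad R\le\frac{4G(\rho_0)^2}{\beta^2}.
\end{equation}
\end{proposition}

\subsection{Direction-Based Methods}
\begin{definition}[Direction-based method]
A \emph{direction-based method} with $n$ rounds and batch size $B$ is a deterministic procedure that knows $\beta,L,K,d$ and $\rho_0$. In each round it chooses at most $B$ distributions in $\mathcal{P}_2(\R^d)$, as an arbitrary function of the earlier answers, and receives $\mathbf{v}[\rho]$ for each chosen $\rho$. After $n$ rounds it outputs a distribution $\hat\rho$.
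\end{definition}
We do not require the iterates to decrease the objectives, to remain bounded, or to lie in the span of earlier answers. Examples include MWGraD and A-MWGraD with exact Wasserstein gradients. They also include heavy-ball, Nesterov, Adam, Anderson and quasi-Newton updates applied to $\mathbf{v}$, with any restart rule based on $\mathbf{v}$.

\section{Multiple Wasserstein Gradient \textit{Direction} and Its Complexity}
In this section we state the lower bound, derive the optimal rates, and construct the hard instances.

\subsection{Lower Bound for Direction-Based Methods}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $\Psi(n)=\exp\big(C\sqrt{\log(2n)}\big)$. Let $n,B\ge1$, $K\ge n(B+1)+1$, $d\ge2K$ and $\rho_0\in\mathcal{P}_2(\R^d)$. Let $\beta>0$ and $L/\beta\ge n\Psi(n)$. For every direction-based method with $n$ rounds and batch size $B$, there are $F_1,\dots,F_K\in\mathcal{F}_{\beta,L}$ such that
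\begin{equation}\label{eq:main}
G(\hat\rho)^2\ge\frac23\,G(\rho_0)^2>0
\qquad\text{and}\qquad
\M(\hat\rho)\ge\frac{n}{3L}\,G(\rho_0)^2 .
\end{equation}
\end{theorem}

Let $\mathsf{N}(\kappa)$ be the least $n\ge1$ with the following property: for all $d,K,\rho_0$, some direction-based method with $n$ rounds and $B=1$ guarantees $\M(\hat\rho)\le\M(\rho_0)/2$ on $\mathcal{F}_{\beta,L}$.

\begin{corollary}[Optimal rates]\label{cor:rates}
First, for $\kappa\ge2$ and an absolute constant $C'$,
\begin{equation}\label{eq:sc}
\kappa\,e^{-C'\sqrt{\log\kappa}}\le\mathsf{N}(\kappa)\le\lceil\kappa\rceil .
\end{equation}
Second, let $L>0$ and let $n,B,K,d,\rho_0$ be as in Theorem~\ref{thm:main}. Every direction-based method has an instance in $\mathcal{F}_{0,L}$ with $0<R<\infty$ and
\begin{equation}\label{eq:cvx}
\M(\hat\rho)\ge\frac{LR}{12\,n\,\Psi(n)^2}=\frac{LR}{n^{1+o(1)}},
\end{equation}
whereas MWGraD guarantees $LR/(2n)$.
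\end{corollary}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}. For (\ref{eq:cvx}), apply Theorem~\ref{thm:main} with $\beta=L/(n\Psi(n))$ and use $G(\rho_0)^2\ge\beta^2R/4$.

For (\ref{eq:sc}), restart a halving method $m=\lceil\log_2\kappa\rceil+1$ times. This uses $n=m\mathsf{N}(\kappa)$ rounds and guarantees $\M(\hat\rho)\le\M(\rho_0)/(2\kappa)$. If $\kappa\ge n\Psi(n)$, then (\ref{eq:basic}) and (\ref{eq:main}) give an instance with $\M(\hat\rho)\ge\frac{2n}{3\kappa}\M(\rho_0)>0$, a contradiction. Hence $\kappa<m\mathsf{N}(\kappa)\Psi(m\lceil\kappa\rceil)$, which implies (\ref{eq:sc}).
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item The loss is caused by aggregating the gradients. By (\ref{eq:class}), the map $X\mapsto F_1(\operatorname{law}X)$ is smooth and strongly convex on the Hilbert space of random vectors. Since $\M\le F_1-\inf F_1$, Nesterov's method with access to $\nabla\delta F_1$ reaches $\M\le\varepsilon$ in $\mathcal{O}(\sqrt\kappa\log(1/\varepsilon))$ steps.
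\item Taking $B=1$ and $n=\lfloor(K-1)/2\rfloor$ shows that any guarantee $\M(\hat\rho)\le C(K)LR/n^2$ for a direction-based method requires $C(K)\ge K^{1-o(1)}$.
\item The hard functionals are built from smooth strongly convex functions on $\R^d$. Restricting to Dirac measures gives the same lower bounds for the Euclidean steepest common descent direction.
\item \citet{amwgrad} state accelerated rates for the continuous-time A-MWGraD flow. Our theorem concerns discrete time, but one step of their argument is relevant to the contrast. Their Lemma~C.1 identifies $a+\operatorname{proj}_{\mathcal{C}}[0]$ with $\operatorname{proj}_{\mathcal{C}+a}[0]$. In general the latter equals $a+\operatorname{proj}_{\mathcal{C}}[-a]$. The shifted projection is the one used by \citet{sonntag}, and it is not determined by $\mathbf{v}$.
\end{itemize}

\subsection{Timers and Their Composition}
We design the answers first and the objectives afterwards. Suppose that a vector field $s$ admits, for each query point $x^\circ$, a convex function $f$ with
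\begin{equation}\label{eq:witness}
\nabla f(x^\circ)=s(x^\circ),\qquad \ip{\nabla f(x)}{s(x)}\ge|s(x)|^2\quad\text{at every query point }x .
\end{equation}
By (\ref{eq:minnorm}), $s$ is then the minimum-norm direction of these functions at all query points. If we write $f=\ip{s(x^\circ)}{\cdot}+W$, the inequality becomes $\ip{\nabla W}{s}\ge\ip{s-s(x^\circ)}{s}$. Thus a convex function $W$, minimized at $x^\circ$, must pay for the changes in the field. We call $W$ a \emph{wall}.

A \emph{graded space of depth $n$} is a space $\R^m$ in which each coordinate has a level in $[n]$. We write $V_i$ for the span of the coordinates of level at most $i$.

\begin{definition}[Timer]\label{def:timer}
A \emph{timer} with parameters $(n,T,\omega,\ell,\Lambda)$ consists of a graded space $Z$ of depth $n$, a field $u:[0,1]\times Z\to Z$ with nonnegative coordinates, and a \emph{clock} $c:Z\to\R$, such that:
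\begin{itemize}
\item[(T1)] $u(0,0)=0$, and $u(\lambda,V_i)\subseteq V_{i+1}$ for all $\lambda$ and all $i\ge0$.
\item[(T2)] $c$ is convex and $\ell$-smooth, $|\nabla c|^2\le T$, $c(0)\le T$, and $c\ge0$ on $V_{n-1}$. Moreover $\ip{\nabla c(z)}{u(\lambda,z)}\ge\lambda$ for all $\lambda,z$.
\item[(T3)] For every $z^\circ$ there is a convex, $\Lambda$-smooth function $W=W[z^\circ]\ge0$ with $W(z^\circ)=0$ such that, for all $z,\lambda,\lambda^\circ$,
\[
\ip{\nabla W(z)}{u}\ge\Big(\ip{u-u^\circ}{u}-\omega\lambda(\lambda-\lambda^\circ)_+\Big)_+,
\]
where $u=u(\lambda,z)$ and $u^\circ=u(\lambda^\circ,z^\circ)$.
\end{itemize}
\end{definition}
The input $\lambda$ switches the timer on, and $\omega$ is the cost of doing so. A running timer decreases its clock at unit rate or faster along $-u$. It reveals only one level per query, so the clock cannot become negative in fewer than $n$ queries. Our aim is a timer with $T=n^{1+o(1)}$, $\omega=1$ and $\ell,\Lambda=n^{o(1)}$. Two operations suffice.

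\begin{lemma}[Series]\label{lem:series}
A timer with parameters $(n,T,1,\ell,\Lambda)$ yields, for each integer $N\ge2$, a timer with parameters
\[
\big(Nn,\ 3NT,\ 2N^2,\ \ell+1,\ \Lambda+N^2(\ell+1)\big).
\]
\end{lemma}
The proof, in Appendix~\ref{app:series}, runs $N$ copies one after another. An extra coordinate slows down whenever a new copy starts, which pays for the start. The ratio $T/n$ grows only by a constant factor, but the start-up cost grows polynomially in $N$.

\begin{lemma}[Backup]\label{lem:backup}
A timer with parameters $(n,T,\omega,\ell,\Lambda)$, where $T\ge8$ and $\omega,\ell\ge1$, yields a timer with parameters
\[
\big(n,\ 9T,\ 1,\ \ell,\ \Lambda+54\omega^2\ell\big).
\]
\end{lemma}
This is the key step, and it is proved in Appendix~\ref{app:backup}. The new clock is normally driven by a single slow coordinate, which is cheap to start. A method could jump ahead along that coordinate. A scaled-down copy of the old timer detects such a jump and switches on a full-size copy as a backup. The wall that detects the jump also pays for starting the backup. Its smoothness constant is \emph{added} to $\Lambda$, so the polynomial losses in $N$ do not multiply under iteration.

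On $Z=\R$, the choice $u(\lambda,z)=\lambda$, $c(z)=z$, $W=0$ is a timer with parameters $(1,8,1,0,0)$. Applying Lemma~\ref{lem:series} and then Lemma~\ref{lem:backup}, $h$ times in all, gives a timer with parameters
\begin{equation}\label{eq:timer}
\big(N^h,\ 8(27N)^h,\ 1,\ h,\ 217h^2N^4\big).
\end{equation}
Indeed, the $i$-th pair of operations adds $iN^2+216iN^4$ to $\Lambda$.

\subsection{From Timers to Strongly Convex Objectives}
The next lemma uses the clock to pay for strong convexity, at every distance from the origin.

\begin{lemma}[Hard field]\label{lem:field}
Suppose a timer with parameters $(n,T,1,\ell,\Lambda)$ and $T\ge1$ exists. Then there are a space $\cH$ of finitely supported sequences, a map $s:\cH\to\cH$, and constants $0<\mu\le L_0$ with $L_0/\mu\le C_0T(1+\ell+\Lambda)$, where $C_0$ is absolute, such that:
\begin{itemize}
\item[(i)] The coordinates of $\cH$ have levels in $\{0,\dots,n\}$, infinitely many have level $0$, and $s(V_i)\subseteq V_{i+1}$.
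\item[(ii)] $|s(x)|^2\ge\frac34|s(0)|^2>0$ for all $x$.
\item[(iii)] Let $P\subset V_{n-1}$ be finite, and let $\cH'$ be a finite-dimensional subspace containing $P\cup s(P)$. For each $x^\circ\in P$, some $\mu$-strongly convex, $L_0$-smooth $f:\cH'\to\R$ satisfies (\ref{eq:witness}) for all $x\in P$.
\end{itemize}
\end{lemma}
Appendix~\ref{app:field} gives the proof.

\medskip
\noindent\textit{Sketch of Proof of Theorem~\ref{thm:main}.} (The full proof is in Appendix~\ref{app:main}.) Choose $h\approx\sqrt{\log n}$ and $N\approx e^{\sqrt{\log n}}$ in (\ref{eq:timer}). Lemma~\ref{lem:field} then gives a field of depth at least $2n+1$ and condition number at most $n\Psi(n)$. We answer queries through an adaptively chosen isometry, which keeps the method within the levels already revealed. Part (iii) supplies one function $f_k$ for each query point, and we set
\[
F_k(\rho)=f_k(m_\rho)+\frac\beta2\Var(\rho),\qquad m_\rho=\int x\,d\rho,\qquad\Var(\rho)=\int|x-m_\rho|^2d\rho .
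\]
Part (ii) gives the bound on $G(\hat\rho)$. It also shows that $n$ further descent steps from $\hat\rho$ decrease every objective substantially, which gives the bound on $\M(\hat\rho)$.

\section{Conclusions}
We determined the complexity of optimizing with the MWGraD direction up to subpolynomial factors. Its exponents are those of gradient descent. A deterministic method with a $K$-independent accelerated guarantee must therefore use more than the minimum-norm combination of the gradients.

The result has four limitations. (i) The number of objectives in the hard instances grows with the number of queries, and we do not determine the optimal rate for a fixed $K$, such as $K=2$. (ii) We do not treat randomized methods or methods that also observe objective values. (iii) We do not remove the factor $e^{\mathcal{O}(\sqrt{\log\kappa})}$, and we do not prove a $\log(1/\varepsilon)$ dependence on the accuracy. (iv) The hard functionals are not KL divergences. For KL objectives, one exact query at a smooth positive density reveals the whole score of a Pareto optimal distribution, so a lower bound for them needs a different oracle model.

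\appendix

\section{Detailed Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\begin{proof}
Let $X_0\sim\rho_0$ and $X_{i+1}=X_i-\mathbf{v}[\rho_i](X_i)/L$. By (\ref{eq:class}) and (\ref{eq:minnorm}),
\begin{equation}\label{eq:descent}
F_k(\rho_{i+1})\le F_k(\rho_i)-\frac{G(\rho_i)^2}{2L}\qquad\text{for all }k\in[K].
\end{equation}
Hence $0\le\M(\rho_{i+1})\le\M(\rho_i)-G(\rho_i)^2/(2L)$. Since $\rho_0$ is arbitrary, this proves the first inequality in (\ref{eq:basic}).

Let $Y\sim q$ be optimally coupled with $X_0$. Averaging (\ref{eq:descent}) and the lower bound in (\ref{eq:class}) with the weights of $\mathbf{v}[\rho_i]$ gives
\[
\min_k\{F_k(\rho_{i+1})-F_k(q)\}\le\E\ip{\mathbf{v}[\rho_i](X_i)}{X_i-Y}-\frac{G(\rho_i)^2}{2L}
=\frac L2\E\big[|X_i-Y|^2-|X_{i+1}-Y|^2\big].
\]
The left side is nonincreasing in $i$. Summing gives $\min_k\{F_k(\rho_n)-F_k(q)\}\le L\mathcal{W}_2^2(\rho_0,q)/(2n)$. If this minimum is positive, then $\mathbf{F}(q)\le\mathbf{F}(\rho_0)$ and so $\mathcal{W}_2^2(\rho_0,q)\le R$. Thus $\M(\rho_n)\le LR/(2n)$.

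For $\beta>0$, averaging the lower bound in (\ref{eq:class}) with the weights of $\mathbf{v}[\rho]$ gives
\[
\min_k\{F_k(\rho)-F_k(q)\}\le G(\rho)\mathcal{W}_2(\rho,q)-\frac\beta2\mathcal{W}_2^2(\rho,q).
\]
This implies the remaining inequalities in (\ref{eq:basic}). The linear rate follows from (\ref{eq:descent}) and $G^2\ge2\beta\M$.
\end{proof}

\section{Detailed Proof of Lemma~\ref{lem:series}}\label{app:series}
We first fix notation for the remaining appendices. Let
\[
\chi(t)=\min\{1,t_+\},\qquad\phi(t)=\int_0^t\chi .
\]
The function $\phi$ is convex and nondecreasing. It equals $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. We use two elementary facts.
\begin{itemize}
\item[(P1)] $(\chi(a)-\chi(b))_+\le\chi(a-b)$.
\item[(P2)] If $g$ is convex and $\ell$-smooth with $|\nabla g|^2\le\ell'T$, then $T\phi(g/T-a)$ is convex and $(\ell+\ell')$-smooth. Its gradient is $\chi(g/T-a)\nabla g$.
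\end{itemize}
A superscript $\circ$ marks a quantity evaluated at the base point and the base input $\lambda^\circ$. For a scalar quantity $a$, put $\Delta(a)=a(a-a^\circ)_+$. We write $Dg$ for the inner product of $\nabla g$ with the field under construction.

\begin{proof}
Use variables $(z_1,\dots,z_N,y)\in Z^N\times\R$. Shift the levels of $z_i$ by $(i-1)n$, and give $y$ level $1$. Define
\[
\theta_i=\chi\big(c(z_i)/T+1\big),\qquad\pi_i=\prod_{j<i}(1-\theta_j),\qquad H=N+1-\sum_{i=1}^N\pi_i\in[1,N].
\]
The new field and clock are
\[
\hat u=\big(u(\lambda\pi_1,z_1),\dots,u(\lambda\pi_N,z_N),\ \lambda H\big),\qquad
\hat c=\sum_{i<N}T\phi\big(c(z_i)/T+2\big)+c(z_N).
\]

\noindent\textbf{Property (T1).} The field has nonnegative coordinates, and $\hat u(0,0)=0$. Consider a point of $V_{(i-1)n+r}$ with $i\in[N]$ and $0\le r<n$. Then $z_i\in V_r$, so $c(z_i)\ge0$ and $\theta_i=1$. Every later copy is at the origin with input $0$, so its field vanishes. The field of copy $i$ lies in $V_{r+1}$. Hence $\hat u\in V_{(i-1)n+r+1}$.

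\medskip\noindent\textbf{Property (T2).} The summands of $\hat c$ depend on separate variables. By (P2), $\hat c$ is convex and $(\ell+1)$-smooth, with $|\nabla\hat c|^2\le NT$. Also $\hat c(0)\le3NT$, and $\hat c\ge c(z_N)\ge0$ on $V_{Nn-1}$.

Every summand contributes a nonnegative amount to $D\hat c$. Let $i$ be the first index with $\theta_i>0$, or $i=N$ if there is none. Then $\pi_i=1$. If $i<N$, then $c(z_i)>-T$, so $\chi(c(z_i)/T+2)=1$. In either case the $i$-th summand contributes at least $\lambda$.

\medskip\noindent\textbf{Property (T3).} Let $\hat W=E_1+E_2$, where
\[
E_1=\sum_iW[z_i^\circ](z_i),\qquad E_2=N^2\sum_iT\phi\Big(\frac{c(z_i)-c(z_i^\circ)}{T}\Big).
\]
This function is convex, nonnegative and $(\Lambda+N^2(\ell+1))$-smooth, and it vanishes at the base point. We have $DE_1\ge0$ and, by (P1),
\begin{equation}\label{eq:s1}
DE_2\ge N^2\lambda\sum_j\pi_j(\theta_j-\theta_j^\circ)_+\ge0 .
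\end{equation}
Property (T3) of the copies gives
\begin{equation}\label{eq:s2}
\ip{\hat u-\hat u^\circ}{\hat u}\le DE_1+\sum_i\Delta(\lambda\pi_i)+\lambda H(\lambda H-\lambda^\circ H^\circ).
\end{equation}
Using $\lambda a-\lambda^\circ a^\circ=\lambda(a-a^\circ)+(\lambda-\lambda^\circ)a^\circ$ and $1\le H,H^\circ\le N$, we obtain
\begin{align*}
\sum_i\Delta(\lambda\pi_i)&\le\lambda^2\sum_i(\pi_i-\pi_i^\circ)_++N\Delta(\lambda),\\
\lambda H(\lambda H-\lambda^\circ H^\circ)&\le\lambda^2N\sum_i(\pi_i^\circ-\pi_i)_+-\lambda^2\sum_i(\pi_i-\pi_i^\circ)_++N^2\Delta(\lambda).
\end{align*}
The terms in $(\pi_i-\pi_i^\circ)_+$ cancel. For the remaining sum, the identity
\[
\pi_{i+1}^\circ-\pi_{i+1}=(\pi_i^\circ-\pi_i)(1-\theta_i^\circ)+\pi_i(\theta_i-\theta_i^\circ)
\]
gives $(\pi_i^\circ-\pi_i)_+\le\sum_{j<i}\pi_j(\theta_j-\theta_j^\circ)_+$ by induction. Thus $\lambda^2N\sum_i(\pi_i^\circ-\pi_i)_+\le DE_2$ by (\ref{eq:s1}). Substituting into (\ref{eq:s2}) yields $\ip{\hat u-\hat u^\circ}{\hat u}\le D\hat W+2N^2\Delta(\lambda)$.
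\end{proof}

\section{Detailed Proof of Lemma~\ref{lem:backup}}\label{app:backup}
\begin{proof}
Let $\epsilon=(2\omega)^{-1/2}$. Use variables $(p,z,y,t)\in Z\times Z\times\R\times\R$, where $p$ is the small copy and $z$ is the backup. Both copies keep their levels, $y$ has level $1$, and $t$ has level $n$. Define
\[
\tau=c(p/\epsilon),\qquad\theta=\chi(\tau/T+1),\qquad g=3\tau-\sqrt T\,y,\qquad\gamma=\chi(g/T-3),\qquad\bar\lambda=\max\{\lambda,\gamma\}.
\]
The convex function $g$ measures how far $y$ has run ahead of the small copy. The new field and clock are
\[
\hat u=\Big(\epsilon\,u(\bar\lambda,p/\epsilon),\ u(\gamma,z),\ \frac{\lambda(1+\theta)}{\sqrt T},\ \frac{\lambda(1-\theta)}{\sqrt T}\Big),\qquad
\hat c=T\phi\Big(\frac{y}{\sqrt T}+8\Big)+\sqrt T\,t+c(z).
\]
Property (T2) of the small copy gives
\begin{equation}\label{eq:b1}
D\tau\ge\bar\lambda\ge\lambda,\qquad Dg\ge3\bar\lambda-2\lambda\ge\bar\lambda\ge\gamma .
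\end{equation}

\noindent\textbf{Property (T1).} The field has nonnegative coordinates. At the origin $g\le3T$, so $\gamma=0$ and $\hat u(0,0)=0$. On $V_{n-1}$ we have $\tau\ge0$, so $\theta=1$ and the $t$-component vanishes. The claim now follows from (T1) for the two copies.

\medskip\noindent\textbf{Property (T2).} The clock $\hat c$ is convex and $\ell$-smooth, with $|\nabla\hat c|^2\le3T$ and $\hat c(0)\le9T$. On $V_{n-1}$ we have $t=0$ and $c(z)\ge0$, so $\hat c\ge0$.

Each of its three summands contributes a nonnegative amount to $D\hat c$. If $\theta=0$, the second contributes $\lambda$. If $\gamma=1$, the third contributes at least $1\ge\lambda$. Otherwise $\tau>-T$ and $g<4T$, so $\sqrt Ty=3\tau-g>-7T$. Then $\chi(y/\sqrt T+8)=1$, and the first summand contributes $\lambda(1+\theta)\ge\lambda$.

\medskip\noindent\textbf{Property (T3).} Let $\hat W=E_1+E_2$, where
\[
E_1=\epsilon^2W[p^\circ/\epsilon](p/\epsilon)+W[z^\circ](z),\qquad
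E_2=(\omega+1)T\phi\Big(\frac{g-g^\circ}T\Big)+T\phi\Big(\frac{\tau-\tau^\circ}T\Big).
\]
Both functions are convex and nonnegative, and both vanish at the base point. The function $E_1$ is $\Lambda$-smooth, and $DE_1\ge0$. Since $\tau$ is $2\omega\ell$-smooth with $|\nabla\tau|^2\le2\omega T$, (P2) bounds the smoothness constant of $E_2$ by
\[
(\omega+1)(6\omega\ell+18\omega+1)+2\omega(\ell+1)\le54\omega^2\ell .
\]
By (P1) and (\ref{eq:b1}),
\begin{equation}\label{eq:b2}
DE_2\ge(\omega+1)\Delta(\gamma)+\lambda(\theta-\theta^\circ)_+\ge0 .
\end{equation}

The two copies contribute at most $DE_1+\frac12\Delta(\bar\lambda)+\omega\Delta(\gamma)$ to $\ip{\hat u-\hat u^\circ}{\hat u}$. Considering which of $\lambda$ and $\gamma$ attains the maximum shows that $\Delta(\bar\lambda)\le\Delta(\lambda)+\Delta(\gamma)$. The last two coordinates contribute
\[
\frac1T\Big[2\lambda^2\theta(\theta-\theta^\circ)+\lambda(\lambda-\lambda^\circ)(2+2\theta\theta^\circ)\Big]\le\lambda(\theta-\theta^\circ)_++\frac12\Delta(\lambda),
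\]
because $T\ge8$. Adding these bounds and using (\ref{eq:b2}) gives $\ip{\hat u-\hat u^\circ}{\hat u}\le D\hat W+\Delta(\lambda)$.
\end{proof}

\section{Detailed Proof of Lemma~\ref{lem:field}}\label{app:field}
We first make the field of the timer bounded. We then run one copy at each dyadic scale, so that a distant query switches on a copy of matching size.

\begin{proof}
\textbf{Step 1: a bounded field.} Write $u=u(1,z)$ and $\nu=1/(1+|u|^2)$. Add one coordinate of level $1$ to $Z$, and call the result $\bar Z$. Define
\[
\bar u=(\nu u,\ 1-\nu),\qquad\bar c=2T\phi(c/T+1)+W[0],\qquad\bar\Lambda=\Lambda+2\ell+2 .
\]
We regard $\bar u$, $\bar c$ and the walls as maps on $\bar Z$ that do not depend on the new coordinate. The field $\bar u$ has nonnegative coordinates and maps $V_i$ into $V_{i+1}$. Direct computation gives
\[
|\bar u|^2=1-\nu\le1,\qquad\ip{\bar u-\bar u^\circ}{\bar u}=\nu\nu^\circ\ip{u-u^\circ}{u}.
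\]
Hence (T3) with $\lambda=\lambda^\circ=1$ implies
\begin{equation}\label{eq:f1}
\ip{\nabla W[z^\circ]}{\bar u}\ge\big(\ip{\bar u-\bar u^\circ}{\bar u}\big)_+ .
\end{equation}
The function $\bar c$ is nonnegative, convex and $\bar\Lambda$-smooth, with $\bar c(0)\le3T$. Property (T3) with $\lambda=1$, $\lambda^\circ=0$ and $z^\circ=0$ gives $\ip{\nabla W[0]}{u}\ge|u|^2-1$. On $V_{n-1}$ we have $\chi(c/T+1)=1$, and so
\begin{equation}\label{eq:f2}
\ip{\nabla\bar c}{\bar u}\ge\nu(2+|u|^2-1)=1\qquad\text{on }V_{n-1}.
\end{equation}

\medskip\noindent\textbf{Step 2: definition of $s$.} Fix
\[
\Gamma=300,\qquad\delta=10^{-12},\qquad S=192T,\qquad\mu=\frac{\delta}{\Gamma S}.
\]
Let $\cH$ consist of the finitely supported sequences $x=(t,x',z_0,z_1,\dots)$. Here $t\in\R$ and the infinitely many spare coordinates $x'$ have level $0$, and each $z_j$ lies in a copy of $\bar Z$. Put $r=\delta|x|/S$ and
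\[
e_i=\frac{\bar c(2^{-i}z_i)}S,\qquad e_i'=\phi(2^{-i}r-1),\qquad
a_j=\sum_{i=0}^j8^{i-j}e_i,\qquad b_j=\sum_{i=0}^j8^{i-j}e_i' .
\]
All these functions are convex and nonnegative. Define
\[
g_j=a_j+b_j+2\cdot8^{-j},\qquad\lambda_j=\chi\big(g_j-\tfrac1{16}\big),\qquad A=\Big(\sum_{j\ge0}4^j\lambda_j^2\Big)^{1/2}.
\]
The field $s$ has $t$-component $\Gamma A$, spare components $0$, and $z_j$-component $2^j\lambda_j\bar u(2^{-j}z_j)$.

Since $\bar c(0)/S\le1/64$, we have $\limsup_jg_j(x)\le1/56$ for every $x\in\cH$. Only finitely many $\lambda_j$ are therefore nonzero, so $s$ is well defined. Part (i) follows from Step 1. We always have $\lambda_0=1$, so
\[
A\ge1,\qquad\Gamma A\le|s|\le\sqrt{\Gamma^2+1}\,A\le2\Gamma A .
\]
At $x=0$ we have $a_j\le1/56$ and $b_j=0$. Thus $\lambda_1\le1/4$, and $\lambda_j=0$ for $j\ge2$. This gives $|s(0)|^2\le\frac54(\Gamma^2+1)\le\frac43\Gamma^2$, which proves (ii).

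We record three estimates:
\begin{equation}\label{eq:f3}
r\le6A,\qquad\sum_j4^j|\nabla b_j|\le\frac{12\delta A}S,\qquad S\,Da_j\ge\lambda_j\ \text{ on }V_{n-1}.
\end{equation}
The first is clear if $r<3$. Otherwise choose $j\ge0$ with $3\le2^{-j}r<6$. Then $e_j'\ge3/2$, so $\lambda_j=1$ and $A\ge2^j>r/6$. The second follows from the first and the identities
\[
\sum_{j\ge i}4^j8^{i-j}=2\cdot4^i,\qquad\sum_{i\ge0}2^i\chi(2^{-i}r-1)=(r-1)_+ .
\]
The third holds because (\ref{eq:f2}) gives $S\,De_i\ge\lambda_i\ge0$ for every $i$.

\medskip\noindent\textbf{Step 3: the objective attached to $x^\circ$.} Fix $P$, $\cH'$ and $x^\circ\in P$. Let $\cH_J$ be the span of $t$, the first $J$ spare coordinates, and the blocks $z_0,\dots,z_J$. Choose $J$ so large that $\cH'\subseteq\cH_J$ and $\lambda_j=0$ on $P$ for all $j\ge J$. It suffices to construct $f$ on $\cH_J$. Indeed, restriction to $\cH'$ projects the gradient, and this preserves (\ref{eq:witness}) because $s(P)\subseteq\cH'$.

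Write $A_\circ=A(x^\circ)$, and define
\[
I=\{j\le J:\lambda_j^\circ<1\},\qquad\sigma=\sum_{j\le J,\ j\notin I}4^j,\qquad
Q=\sigma+2\sum_{j\in I}4^j\phi\big(g_j-\tfrac1{16}\big).
\]
The function $Q$ is convex. Since $2\phi\ge\chi^2$, with equality on $(-\infty,1]$, we have $Q\ge A^2$ on $P$ and $Q(x^\circ)=A_\circ^2$.

Let $m$ be the largest index with $\lambda_m^\circ=1$. From $g_{m+1}\ge g_m/8$ we get $\lambda_{m+1}^\circ\ge1/16$. Since $\sigma\le4^{m+1}/3$, it follows that $A_\circ^2\ge\sigma+4^{m+1}/256\ge(1+3/256)\sigma$. Hence
\begin{equation}\label{eq:f4}
\sigma\le0.99\,A_\circ^2 .
\end{equation}

Put
\[
\xi=\frac{\delta|x-x^\circ|}S,\qquad\psi=\frac Q{A_\circ^2}-1+\frac{28\,\xi}{\Gamma^2A_\circ},
\]
and define three walls:
\[
E_1=\sum_{j\le J}4^j\,W[2^{-j}z_j^\circ](2^{-j}z_j),\qquad
E_2=S\sum_{j\in I}4^j\phi(a_j-a_j^\circ),\qquad
E_3=400\,\Gamma^2SA_\circ^2\,\phi(\psi).
\]
They are convex and nonnegative, and they vanish at $x^\circ$. They are also continuously differentiable. For $E_3$ at $x^\circ$, this holds because $\chi(\psi)\to0$ while $\nabla\psi$ stays bounded. The objective is
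\[
f(x)=\ip{s(x^\circ)}{x}+\frac\mu2|x-x^\circ|^2+E_1+E_2+E_3 .
\]
It is $\mu$-strongly convex, and $\nabla f(x^\circ)=s(x^\circ)$.

\medskip\noindent\textbf{Step 4: the inequality in (\ref{eq:witness}).} Let $x\in P$, and write $\bar u_j=\bar u(2^{-j}z_j)$. Since $0\le\ip{\bar u_j^\circ}{\bar u_j}\le1$, block $j$ contributes to $\ip{s-s^\circ}{s}$ at most
\[
4^j\lambda_j^2\ip{\bar u_j-\bar u_j^\circ}{\bar u_j}+4^j\Delta(\lambda_j).
\]
By (\ref{eq:f1}), the first terms sum to at most $DE_1$. The second term vanishes for $j\notin I$. For $j\in I$, (P1) and the convexity of $b_j$ give
\[
\Delta(\lambda_j)\le\lambda_j\chi(a_j-a_j^\circ)+(b_j-b_j^\circ)_+\le\lambda_j\chi(a_j-a_j^\circ)+|\nabla b_j(x)|\,|x-x^\circ| .
\]
By (\ref{eq:f3}), the second terms therefore sum to at most $DE_2+12A\xi$. The $t$-coordinate contributes $\Gamma^2A(A-A_\circ)$. Finally, $\mu\ip{x-x^\circ}{s}\ge-2A\xi$. It remains to prove
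\begin{equation}\label{eq:f5}
DE_3\ge\Theta:=\Gamma^2A(A-A_\circ)+14A\xi .
\end{equation}

By (\ref{eq:f3}), we have $\xi\le r+r^\circ\le6(A+A_\circ)$ and
\[
S\,DQ\ge2\sum_{j\in I}4^j\lambda_j^2-48\Gamma\delta A^2\ge2(A^2-\sigma)_+-48\Gamma\delta A^2 .
\]
Since $28/\Gamma^2\le1$, it follows that
\begin{equation}\label{eq:f6}
DE_3\ge400\,\Gamma^2\chi(\psi)\Big[2(A^2-\sigma)_+-48\Gamma\delta A^2-2\Gamma\delta AA_\circ\Big].
\end{equation}

\emph{Case 1: $A^2\ge0.995A_\circ^2$.} Then $A_\circ\le2A$, and (\ref{eq:f4}) gives $A^2-\sigma\ge A^2/200$. The bracket in (\ref{eq:f6}) is at least $A^2/200$, so $DE_3\ge2\Gamma^2A^2\chi(\psi)$. If $\psi\ge1$, then $\xi\le18A$ gives $\Theta\le(\Gamma^2+252)A^2\le DE_3$. If $\psi<1$, we use
\[
A-A_\circ\le\frac{A^2-A_\circ^2}{2A_\circ}\le\frac{Q-A_\circ^2}{2A_\circ}=\frac{A_\circ\psi}2-\frac{14\xi}{\Gamma^2}.
\]
This gives $\Theta\le\Gamma^2AA_\circ\psi/2\le\Gamma^2A^2\chi(\psi)\le DE_3$.

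\emph{Case 2: $A^2<0.995A_\circ^2$.} Then $A-A_\circ\le-A_\circ/400$ and $\xi\le12A_\circ$. Hence $\Theta\le(-225+168)AA_\circ=-57AA_\circ$. On the other hand, (\ref{eq:f6}) gives $DE_3\ge-20000\,\Gamma^3\delta AA_\circ\ge-AA_\circ$.

This proves (\ref{eq:f5}) in both cases.

\medskip\noindent\textbf{Step 5: smoothness.} The function $E_1$ is $\Lambda$-smooth. The other walls are convex and $C^1$, with locally Lipschitz gradients away from $x^\circ$. It therefore suffices to bound their second derivatives almost everywhere. Let $\partial$ denote differentiation along a unit vector $\zeta$, and let $\zeta_i$ be its component in block $i$.

A nonnegative $\bar\Lambda$-smooth function satisfies $|\nabla\bar c|^2\le2\bar\Lambda\bar c$. Thus
\[
\partial^2e_i\le q_i,\qquad(\partial e_i)^2\le q_ie_i,\qquad\text{where }q_i=\frac{2\bar\Lambda|\zeta_i|^2}{4^iS}.
\]
For $e_i'$, put $\varrho=2^{-i}r$ and $\eta=2^{-i}\delta/S$. Its Hessian has radial eigenvalue $\eta^2\mathbf{1}_{1<\varrho<2}$ and tangential eigenvalue $\eta^2\chi(\varrho-1)/\varrho$. Also $\chi(\varrho-1)^2\le4\phi(\varrho-1)/\varrho$. Thus
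\[
\partial^2e_i'\le q_i',\qquad(\partial e_i')^2\le q_i'e_i',\qquad\text{where }q_i'=\frac{4\eta^2}\varrho\mathbf{1}_{\varrho>1}.
\]
We have $\sum_i4^iq_i\le2\bar\Lambda/S$ and
\[
\sum_i4^iq_i'=\frac{4\delta^2}{S^2}\sum_{2^i<r}\frac{2^i}r\le\frac{8\delta^2}{S^2}\le\frac{\bar\Lambda}S.
\]
Hence $p_j=\sum_{i\le j}8^{i-j}(q_i+q_i')$ satisfies $\sum_j4^jp_j\le6\bar\Lambda/S$.

Let $g$ be $a_j$ or $g_j$. Then $\partial^2g\le p_j$, and $(\partial g)^2\le p_jg$ by the Cauchy--Schwarz inequality. For every $\alpha\le2$ it follows that
\[
\partial^2\phi(g-\alpha)\le\partial^2g+\mathbf{1}_{g\le3}(\partial g)^2\le4p_j .
\]
For $j\in I$ we have $a_j^\circ\le g_j^\circ<17/16$. Therefore $E_2$ is $24\bar\Lambda$-smooth, and $SQ$ is $\Lambda_1$-smooth with $\Lambda_1=48\bar\Lambda$.

It remains to treat $E_3$. On the convex set $\{\psi\le1\}$ we have $Q\le2A_\circ^2$. Together with $|\nabla Q|^2\le2\Lambda_1Q/S$, this gives
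\[
|\nabla\psi|\le\frac3{A_\circ}\sqrt{\Lambda_1/S}\qquad\text{on }\{\psi\le1\}\setminus\{x^\circ\}.
\]
Since $\psi(x^\circ)=0$, integration along segments from $x^\circ$ shows that $A_\circ\chi(\psi)\le3\sqrt{\Lambda_1/S}\,|x-x^\circ|$ everywhere. Consequently
\[
SA_\circ^2\,\partial^2\phi(\psi)\le\chi(\psi)\Big(\Lambda_1+\frac{A_\circ}{|x-x^\circ|}\Big)+\mathbf{1}_{\psi\le1}\,SA_\circ^2|\nabla\psi|^2\le\Lambda_1+3\Lambda_1+9\Lambda_1 .
\]
So $f$ is $L_0$-smooth, with $L_0$ an absolute multiple of $\bar\Lambda$. Since $1/\mu$ is an absolute multiple of $T$, this proves (iii) and the bound on $L_0/\mu$.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Choice of parameters.} Put $n'=2n+1$, $h=\lceil\sqrt{\log n'}\rceil$ and $N=\lceil(n')^{1/h}\rceil$. Then
\[
n'\le N^h\le2^hn',\qquad2\le N\le2e^{\sqrt{\log n'}} .
\]
Apply Lemma~\ref{lem:field} to the timer (\ref{eq:timer}). Its depth is at least $2n+1$, and
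\[
L_0/\mu\le C_0\cdot8\cdot54^hn'\cdot219h^2N^4\le n\Psi(n)
\]
if the absolute constant $C$ is large enough.

For any $a>0$, we may replace $s$ by $\frac\beta\mu a\,s(\cdot/a)$ and each $f$ by $\frac\beta\mu a^2f(\cdot/a)$. We may therefore assume that the functions in (iii) are $\beta$-strongly convex and $L$-smooth, and that
\begin{equation}\label{eq:m1}
|s(0)|^2\ge9\beta^2\Var(\rho_0).
\end{equation}
After a translation we may also assume that $m_{\rho_0}=0$.

\medskip\noindent\textbf{The resisting oracle.} We maintain a subspace $\mathcal{S}\subseteq\R^d$, initially $\{0\}$, and a linear isometry $U:\mathcal{S}\to\cH$. A finite batch of points $m\in\R^d$ is processed in two stages.
\begin{enumerate}
\item For each $m$ in turn, if $m\notin\mathcal{S}$, add to $\mathcal{S}$ the normalized component of $m$ orthogonal to $\mathcal{S}$. Map it to a coordinate vector of level $0$ that is orthogonal to the current range of $U$.
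\item For each $m$ in turn, if $s(Um)\notin U(\mathcal{S})$, add to $\mathcal{S}$ any unit vector orthogonal to $\mathcal{S}$. Map it to the normalized component of $s(Um)$ orthogonal to the current range of $U$.
\end{enumerate}
Then set $\hat s(m)=U^{-1}s(Um)$. Later extensions of $U$ do not change this vector. Suppose that $U(\mathcal{S})\subseteq V_i$ before a batch. Then $Um\in V_i$ for all its points, and Lemma~\ref{lem:field}(i) shows that $U(\mathcal{S})\subseteq V_{i+1}$ afterwards.

First process the point $0$. Next run the method for $n$ rounds. In each round, process the means of its queries, and answer the query $\rho$ with the field
\begin{equation}\label{eq:m2}
x\mapsto\hat s(m_\rho)+\beta(x-m_\rho).
\end{equation}
Let $\hat\rho$ be the output. Finally process $y_1,\dots,y_n$ one at a time, where $y_1=m_{\hat\rho}$ and $y_{i+1}=y_i-\hat s(y_i)/L$.

There are $2n+1$ batches, so every processed point is mapped into $V_{2n}$. There are at most $1+nB+n\le K$ processed points, and each uses at most two dimensions. Hence $d\ge2K$ suffices. At the end, extend $U$ to all of $\R^d$ using unused coordinates of level $0$.

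\medskip\noindent\textbf{The objectives.} List the processed points as $m_1,\dots,m_K$, with repetitions if necessary. Apply Lemma~\ref{lem:field}(iii) with $P=\{Um_1,\dots,Um_K\}$ and $\cH'=U(\R^d)$, and compose the resulting functions with $U$. This gives $\beta$-strongly convex, $L$-smooth functions $f_1,\dots,f_K$ on $\R^d$ such that
\begin{equation}\label{eq:m3}
\nabla f_k(m_k)=\hat s(m_k),\qquad\ip{\nabla f_k(m_j)}{\hat s(m_j)}\ge|\hat s(m_j)|^2\qquad\text{for all }j,k\in[K].
\end{equation}
By (\ref{eq:minnorm}), $\hat s(m_j)$ is the element of least norm in $\operatorname{conv}\{\nabla f_k(m_j):k\in[K]\}$.

Let $F_k(\rho)=f_k(m_\rho)+\frac\beta2\Var(\rho)$, with $\nabla\delta F_k(\rho)(x)=\nabla f_k(m_\rho)+\beta(x-m_\rho)$. The middle expression in (\ref{eq:class}) equals
\[
f_k(m_q)-f_k(m_\rho)-\ip{\nabla f_k(m_\rho)}{m_q-m_\rho}+\frac\beta2\Var(Y-X).
\]
Since $\E|Y-X|^2=|m_q-m_\rho|^2+\Var(Y-X)$, we have $F_k\in\mathcal{F}_{\beta,L}$.

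Constant fields are orthogonal to $x-m_\rho$ in $L^2(\rho)$. Hence (\ref{eq:m2}) equals $\mathbf{v}[\rho]$ whenever $m_\rho$ is a processed point. The method is deterministic, so on the fixed instance $F_1,\dots,F_K$ it makes the same queries and outputs the same $\hat\rho$.

\medskip\noindent\textbf{The two bounds.} By (\ref{eq:m1}),
\[
0<G(\rho_0)^2=|s(0)|^2+\beta^2\Var(\rho_0)\le\frac{10}9|s(0)|^2 .
\]
Lemma~\ref{lem:field}(ii) now gives $|\hat s(m)|^2\ge\frac{27}{40}G(\rho_0)^2\ge\frac23G(\rho_0)^2$ at every processed point. Since $G(\hat\rho)\ge|\hat s(y_1)|$, the first bound in (\ref{eq:main}) follows.

Let $q$ be the translate of $\hat\rho$ with mean $y_{n+1}$. By $L$-smoothness and (\ref{eq:m3}), for every $k\in[K]$,
\[
F_k(\hat\rho)-F_k(q)=\sum_{i=1}^n\big(f_k(y_i)-f_k(y_{i+1})\big)\ge\sum_{i=1}^n\frac{|\hat s(y_i)|^2}{2L}\ge\frac n{3L}G(\rho_0)^2 .
\]
This proves the second bound in (\ref{eq:main}).
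\end{proof}

\end{document}
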